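\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{\bf The Price of Stability of Modified Schelling Games\\ on Structured Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a modified Schelling game, agents of $k$ types jump to empty nodes of a graph to maximize the fraction of friends in their neighborhood, where each agent counts herself in the neighborhood size. Kanellopoulos, Kyropoulou and Voudouris showed that the price of stability is between $15/14$ and $3/2$ for one type, and at least $4/3$ for two types of equal size. We study how far these lower bounds can be raised. For one type, we prove that the price of stability is at most $15/14+o(1)$, as the number of agents grows, on every graph class that excludes a fixed induced minor. This is tight for interval, chordal, disk and string graphs, and for every fixed treewidth bound of at least $4$. For treewidth $3$ and for $K_5$-minor-free graphs, the exact asymptotic value is $16/15$. The value for arbitrary graphs remains open. For $k\geq 4$ types of equal size, we construct games on chordal graphs whose price of stability tends to at least $k/3$. Hence the price of stability of balanced games is $\Theta(k)$, the same order as their price of anarchy.
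\end{abstract}

\section{Introduction}\label{sec:intro}
\citet{schelling1969,schelling1971} explained residential segregation through agents who relocate when too few of their neighbors resemble them. In the game-theoretic versions of his model \citep{chauhan2018,elkind2019}, the locations are the nodes of a graph, and the agents choose among them strategically.

\citet{kkv2021} proposed \emph{modified Schelling games}, in which an agent with $x$ neighbors, $y$ of them of her own type, has utility $y/(x+1)$. Such an agent cares about how many friends she has, so the game is non-trivial even with a single type. Their work determines the price of anarchy in many settings, but it leaves large gaps for the price of stability, which compares the optimum to the \emph{best} equilibrium. For one type, it places the price of stability in $[15/14,3/2]$. For $k$ types of equal size, it gives a lower bound of $4/3$ when $k=2$, while its only upper bound is the price of anarchy, $2k$. The authors single out upper bounds on the price of stability as one of the hardest questions about Schelling games.

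The usual approach to such bounds is to analyze a maximizer of a potential function \citep{anshelevich2008}. For one type, the number of edges between occupied nodes is a potential, but it is a poor guide to welfare. For example, the third power of an $n$-node path has $3n-6$ edges, and so does a triangle joined to $n-3$ independent nodes. Almost every agent has utility $6/7$ in the first graph and $3/4$ in the second. The potential cannot tell them apart, although the welfare ratio tends to $8/7$.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Types & Topology & Previous upper bound & This paper\\
\midrule
$k=1$ & treewidth $\leq 3$; $K_5$-minor-free & $3/2$ & $=16/15$\\
$k=1$ & treewidth $\leq w$, for fixed $w\geq4$ & $3/2$ & $=15/14$\\
$k=1$ & $K_r$-minor-free, for fixed $r\geq6$ & $3/2$ & $=15/14$\\
$k=1$ & interval; chordal; disk; string & $3/2$ & $=15/14$\\
$k\geq4$, balanced & chordal; arbitrary & $2k$ & $\geq k/3$\\
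\bottomrule
\end{tabular}
\caption{Bounds on the price of stability. Our values for $k=1$ are limits as the number of agents grows. The previous bounds are due to \citet{kkv2021}.}
\label{tab:results}
\end{table}

\subsection*{Our setting and contribution}
For one type, we show that the lower bound of $15/14$ cannot be improved asymptotically on any class of topologies that excludes a fixed induced minor. This covers all proper minor-closed classes. It also covers dense classes, such as the graphs obtained by connecting locations in the plane that are within a given distance of each other.

The result follows from a statement about arbitrary graphs. For fixed $\varepsilon>0$, if a game with $n$ agents has price of stability above $15/14+\varepsilon$, then its optimal assignment contains an induced subgraph with $O(n)$ edges and treewidth $\Omega(n)$. We also determine the treewidth at which $15/14$ first appears: it is attained asymptotically by interval graphs of treewidth $4$, whereas the tight bound for treewidth $3$ is $16/15$.

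The main idea is to add to the potential a bonus of one for every occupied node that belongs to a fixed optimal assignment. A suitable maximizer is still an equilibrium. Roughly speaking, the bonus ensures that agents abandon a part of the optimum with $\tau$ edges per agent only for nodes with at least $\tau+1$ neighbors. The loss is then that of going from $2\tau$ neighbors to $\tau+1$, and it is largest at $\tau=3$.

With many types of equal size, the lower bound can be raised much further. We construct games with a single empty node in which equilibria exist, but in all of them one type must occupy most of a central clique. This gives a lower bound of $k/3$ for $k\geq 4$. Thus, selecting the best equilibrium improves the worst-case guarantee of $2k$ by a factor of at most $6$. Table~\ref{tab:results} summarizes our bounds.

\subsection*{Related work}
The closest work is that of \citet{kkv2021}, and we are not aware of a published improvement of their price of stability bounds. We build on their potential function. Our one-type examples are variants of their $15/14$ construction, with smaller treewidth and an interval representation.

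For the utility function that does not count the agent herself, \citet{elkind2019} showed that the price of stability is unbounded if some agents are stubborn, and at least $34/33$ otherwise. Our multi-type construction uses an idea from their tree without equilibria, namely that a node with many occupied leaves cannot stay empty. The price of stability has also been studied for tolerant agents \citep{kkv2023}, single-peaked utilities \citep{friedrich2023} and continuous types \citep{bilo2023}. \citet{bullinger2021} studied welfare guarantees without the equilibrium requirement, and \citet{kreisel2021} studied the complexity of equilibrium existence. These results concern other utility functions.

Cutting a solution along small separators and exchanging one piece at a time is a standard method in the analysis of local search \citep{mustafa2010,chan2012}. We apply it to the potential with the bonus, using the separator theorem of \citet{korhonen2024}.

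\section{Preliminaries}\label{sec:prelim}
A \emph{modified $k$-Schelling game} has $n\geq2$ agents, each of one of $k$ types, and a connected simple graph $G$ with more than $n$ nodes, called the \emph{topology}. The game is \emph{balanced} if each type has $n/k$ agents. An \emph{assignment} places the agents on distinct nodes. An agent adjacent to $x$ agents, $y$ of them of her type, has utility $y/(x+1)$. An assignment is an \emph{equilibrium} if no agent can strictly increase her utility by jumping to an empty node.

The \emph{social welfare} $\SW$ of an assignment is the sum of the utilities, and $\opt$ is its maximum value. The \emph{price of stability} of a game that has an equilibrium is $\opt$ divided by the largest social welfare of an equilibrium. For a class of games, we take the supremum over the games that have an equilibrium. For a class $\calF$ of graphs, let $\PoS_n(\calF)$ be the price of stability of one-type games with $n$ agents and topology in $\calF$.

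For disjoint node sets $X$ and $Y$, we write $e(X)$ for the number of edges of the induced subgraph $G[X]$, $e(X,Y)$ for the number of edges between $X$ and $Y$, and $d_X(v)$ for the number of neighbors of $v$ in $X$. With one type, we identify an assignment with its set $S$ of occupied nodes, so that
\[
\SW(S)=\sum_{v\in S}f(d_S(v)),\qquad\text{where } f(d)=\frac{d}{d+1}.
\]
Since $G$ is connected, an isolated agent can jump next to another agent. Hence, in a one-type equilibrium every agent has a neighbor, and the social welfare is at least $n/2$.

An \emph{induced minor} of a graph is obtained by deleting nodes and contracting edges. Chordal graphs exclude the $4$-cycle as an induced minor. String graphs, which include disk graphs, exclude $K_5$ with every edge subdivided once. Interval graphs are both chordal graphs and disk graphs. Graphs of treewidth at most $w$ exclude $K_{w+2}$ even as a minor. We use two known results.
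\begin{itemize}
\item[(F1)] For every graph $K$, a graph with $m$ edges and no induced minor $K$ has treewidth $O_K(\sqrt m)$. Indeed, such graphs have balanced separators of size $O_K(\sqrt m)$ \citep{korhonen2024}, and a graph all of whose subgraphs have balanced separators of size at most $a$ has treewidth $O(a)$ \citep{dvorak2019}.
\item[(F2)] A $K_5$-minor-free graph with $n$ nodes has at most $3n$ edges \citep{wagner1937}.
\end{itemize}

\section{One-type Games}\label{sec:one}
The following theorem gives all entries of Table~\ref{tab:results} for $k=1$.

\begin{theorem}\label{thm:classes}
Let $\calF$ be a class of graphs that excludes a fixed graph as an induced minor. As $n\to\infty$, the following hold.
\begin{itemize}
\item[(a)] $\PoS_n(\calF)\leq 15/14+o(1)$, with equality if $\calF$ contains all interval graphs of treewidth at most $4$.
\item[(b)] If all graphs in $\calF$ are $K_5$-minor-free, then $\PoS_n(\calF)\leq 16/15+o(1)$, with equality if $\calF$ contains all interval graphs of treewidth at most $3$.
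\end{itemize}
\end{theorem}

We derive the upper bounds from a statement that applies to any topology. In this statement and its proof, the constants hidden by $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:upper}
Let $q\geq8$ be an integer, and let $H$ be an optimal assignment of a modified $1$-Schelling game with $n\geq q^6$ agents. Suppose that every induced subgraph of $G[H]$ with at most $28qn$ edges has treewidth at most $n/q^6-1$. Then the price of stability is at most $15/14+O(1/q)$. If, in addition, every $n$ nodes of $G$ span at most $3n$ edges, then it is at most $16/15+O(1/q)$.
\end{theorem}

Fix a game, $q$ and $H$ as in Theorem~\ref{thm:upper}. Let $S$ be an assignment that maximizes
\[
\Psi(S)=e(S)+|S\cap H|,
\]
with ties broken in favor of larger $e(S)$.

\begin{lemma}\label{lem:eq}
The assignment $S$ is an equilibrium.
\end{lemma}

\begin{proof}
An improving jump increases the number of neighbors of the jumping agent, so it increases $e(S)$ by at least one. It decreases $|S\cap H|$ by at most one. The new assignment would have more edges and no smaller value of $\Psi$, contradicting the choice of $S$.
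\end{proof}

Let $A=H\setminus S$, $B=S\setminus H$ and $C=S\cap H$, and note that $|A|=|B|$. Define the \emph{cost} of a node $v\in S$ as
\[
c(v)=\begin{cases} d_S(v)-1 & \text{if } v\in B,\\ d_S(v) & \text{if } v\in C.\end{cases}
\]
This is a non-negative integer, since no agent is isolated in $S$. Let $\ell=\lfloor n/q^2\rfloor$, let $P\subseteq S$ consist of $q\ell$ nodes of smallest cost, and let $\tau$ be the largest cost in $P$. Then $|P|\leq n/q$, and
\begin{equation}\label{eq:degrees}
d_S(v)\geq\tau+1 \ \text{ for } v\in B\setminus P,\qquad d_S(v)\geq\tau \ \text{ for } v\in C\setminus P.
\end{equation}
For $X\subseteq A$, let $g(X)=e(X)+e(X,C)$. In particular, $g(A)$ is the number of edges of $G[H]$ that are missing from $G[S]$. We first bound $g$ on small sets, by moving agents from $P$ back into the optimum.

\begin{lemma}\label{lem:exchange}
Let $X\subseteq A$. If $|X|\leq q\ell$, then $e(X)\leq\tau|X|$. If $|X|\leq\ell$, then $(1-1/q)\,g(X)\leq\tau|X|$.
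\end{lemma}

\begin{proof}
Let $R\subseteq P$ have size $|X|$, and consider the assignment $S'=(S\setminus R)\cup X$. Vacating $R$ removes at most $\sum_{v\in R}d_S(v)$ edges, and occupying $X$ then adds at least $e(X)+e(X,C\setminus R)$ edges. The number of occupied nodes of $H$ grows by $|X|-|R\cap C|=|R\cap B|$. Since $\Psi(S')\leq\Psi(S)$, we obtain
\begin{equation}\label{eq:exchange}
e(X)+e(X,C\setminus R)\leq\sum_{v\in R}d_S(v)-|R\cap B|=\sum_{v\in R}c(v)\leq\tau|X|.
\end{equation}
This proves the first claim. If $|X|\leq\ell$, then $P$ contains $q$ disjoint choices for $R$. One of them satisfies $e(X,C\cap R)\leq e(X,C)/q\leq g(X)/q$, and \eqref{eq:exchange} gives the second claim.
\end{proof}

The next lemma extends this bound to all of $A$. It is the only place where we use the assumption on the treewidth.

\begin{lemma}\label{lem:global}
If $\tau\leq14$, then $(1-1/q)\,g(A)\leq\tau\,(|A|+5n/q)$.
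\end{lemma}

\begin{proof}
We first show that $G[A]$ is sparse. Let $p=q\ell$, so that $p-1\geq n/q-q-1\geq n/(2q)$. If $|A|\leq p$, then $e(A)\leq14n$ by Lemma~\ref{lem:exchange}. Otherwise, averaging the first claim of that lemma over all $p$-node subsets of $A$ gives
\[
e(A)\cdot\frac{p(p-1)}{|A|(|A|-1)}\leq\tau p,\qquad\text{and hence}\qquad e(A)\leq\frac{\tau n^2}{p-1}\leq28qn.
\]
In both cases, $G[A]$ has a tree decomposition whose bags have at most $n/q^6$ nodes.

Next, we split $G[A]$ into pieces of at most $t=n/q^3$ nodes. Root the decomposition. While more than $t$ nodes remain, choose a deepest bag which, together with its descendants, contains more than $t$ remaining nodes. Move the remaining nodes of this bag to a set $Y$, and discard the other remaining nodes in its descendants. There are at most $n/t=q^3$ rounds, so $|Y|\leq t$. Each component of $G[A\setminus Y]$ either remains at the end, or is discarded in one round and lies below a single child of the bag chosen in that round. Hence, every component has at most $t$ nodes.

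Since $\ell\geq n/(2q^2)$ and $q\geq8$, we have $t\leq\ell/4$. Collect the components into groups $X_1,\dots,X_r$, starting a new group whenever the current one reaches $\ell/2$ nodes; the last group may be empty. Then $|X_i\cup Y|\leq\ell$ for every $i$, and $1\leq r\leq2n/\ell+1\leq5q^2$.

No edge connects two different groups. Therefore, each edge counted by $g(A)$ is counted by some $g(X_i\cup Y)$, and Lemma~\ref{lem:exchange} yields
\[
(1-1/q)\,g(A)\leq\tau\sum_{i=1}^r|X_i\cup Y|\leq\tau\,(|A|+r|Y|)\leq\tau\,(|A|+5n/q).\qedhere
\]
\end{proof}

We can now compare the welfare of $S$ with that of $H$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:eq}, $S$ is an equilibrium, and so $\SW(S)\geq n/2$. It therefore suffices to show that $\SW(H)-\SW(S)\leq\frac1{14}\SW(S)+O(n/q)$, and that $\frac1{14}$ can be replaced by $\frac1{15}$ under the additional assumption. There are three cases.

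\medskip\noindent
\underline{$\tau\geq15$.} By \eqref{eq:degrees}, $\SW(S)\geq\frac{15}{16}(n-n/q)$. Both claims follow since $\SW(H)\leq n$.

\medskip\noindent
\underline{$\tau=0$.} Lemma~\ref{lem:global} gives $g(A)=0$. Thus every edge of $G[H]$ is an edge of $G[S]$, and $\SW(S)\geq\SW(H)$.

\medskip\noindent
\underline{$1\leq\tau\leq14$.} Let $\sigma=\tau|A|-g(A)$. By Lemma~\ref{lem:global}, we have $\sigma\geq-O(n/q)$. Define
\begin{align*}
\lambda&=f(2\tau)-f(2\tau-1)=\frac1{2\tau(2\tau+1)},\\
\beta&=f(2\tau)-f(\tau+1)=\frac{\tau-1}{(\tau+2)(2\tau+1)},\\
\gamma&=f(2\tau)-f(\tau)-\lambda\tau=\frac{\tau-1}{2(\tau+1)(2\tau+1)}.
\end{align*}
Since the increments of $f$ are decreasing,
\begin{equation}\label{eq:tangent}
f(d)\leq f(2\tau)+\lambda(d-2\tau)\qquad\text{for every integer } d\geq0.
\end{equation}

We first compare $A$ with $B$. We have $\sum_{v\in A}d_H(v)=2e(A)+e(A,C)$ and $|A|=|B|$. Hence, \eqref{eq:degrees} and \eqref{eq:tangent} give
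\begin{equation}\label{eq:AB}
\sum_{v\in A}f(d_H(v))-\sum_{v\in B}f(d_S(v))\leq\beta|B|+\lambda\big(2e(A)+e(A,C)-2\tau|A|\big)+|P\cap B|.
\end{equation}
Next, let $v\in C\setminus P$. Then $d_H(v)\leq d_S(v)+d_A(v)$ and $d_S(v)\geq\tau$. By the concavity of $f$ and by \eqref{eq:tangent},
\[
f(d_H(v))-f(d_S(v))\leq f(\tau+d_A(v))-f(\tau)\leq\gamma+\lambda\,d_A(v).
\]
For $v\in C\cap P$, the difference on the left is at most $1$. Summing over $C$ and adding \eqref{eq:AB}, we obtain
\begin{equation}\label{eq:loss}
\SW(H)-\SW(S)\leq\beta|B|+\gamma|C|-2\lambda\sigma+n/q.
\end{equation}
On the other hand, \eqref{eq:degrees} implies
\begin{equation}\label{eq:welfare}
\SW(S)\geq f(\tau+1)|B|+f(\tau)|C|-n/q.
\end{equation}
The ratios of the corresponding coefficients are
\[
\frac{\beta}{f(\tau+1)}=\frac{\tau-1}{(\tau+1)(2\tau+1)}
\qquad\text{and}\qquad
\frac{\gamma}{f(\tau)}=\frac{\tau-1}{2\tau(2\tau+1)}.
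\]
The second ratio is at most $1/20$, because $(2\tau-5)(\tau-2)\geq0$ for every integer $\tau$. The first equals $1/14$ for $\tau=3$. For $\tau\neq3$ it is at most $1/15$, because $(\tau-2)(\tau-4)\geq0$. Together with \eqref{eq:loss} and \eqref{eq:welfare}, this proves the first claim, and it proves the second unless $\tau=3$.

Finally, suppose that $\tau=3$ and $e(S)\leq3n=3|B|+3|C|$. From $\Psi(S)\geq\Psi(H)$ we get $e(S)\geq e(H)+|B|\geq g(A)+|B|$. Since $\sigma=3|B|-g(A)$, it follows that $|B|\leq\sigma+3|C|$. Now $\beta=2/35$, $\gamma=1/28$ and $2\lambda=1/21$, so \eqref{eq:loss} and \eqref{eq:welfare} yield
\begin{align*}
\SW(H)-\frac{16}{15}\SW(S)
&\leq\frac2{525}|B|-\frac1{70}|C|-\frac{\sigma}{21}+O(n/q)\\
&\leq-\frac{23}{525}\,\sigma-\frac1{350}|C|+O(n/q)\;\leq\;O(n/q),
\end{align*}
which is the second claim.
\end{proof}

For the matching lower bounds we follow the idea of \citet{kkv2021}: a long chain with high welfare unravels from its end, and its agents move to nodes that share a few common neighbors.

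\begin{lemma}\label{lem:lower}
Let $w\in\{3,4\}$. For every $n\geq4w$, there is a modified $1$-Schelling game with $n$ agents on an interval graph of treewidth $w$ whose price of stability is at least $f(2w-2)/f(w)-O(1/n)$.
\end{lemma}

\begin{proof}
The topology has a clique $J$ with $w$ nodes and an independent set $Z$ with $n-w$ nodes, with all edges between $J$ and $Z$. It also has a chain $p_1,\dots,p_r$ with $r=n-2w-1$, in which $p_i$ and $p_j$ are adjacent when $1\leq|i-j|\leq w-1$. One node of $J$ is adjacent to $p_1$.

To see that this is an interval graph, represent $Z$ by disjoint subintervals of $[-2,-1]$, the neighbor of $p_1$ in $J$ by $[-2,1]$, the other nodes of $J$ by $[-2,-1]$, and $p_i$ by $[i,i+w-1]$. The largest clique has $w+1$ nodes, so the treewidth is $w$.

Consider an equilibrium; one exists, since any assignment with the maximum number of edges is an equilibrium. At least $n-r-w=w+1$ agents are in $Z$. If a node of $J$ were empty, an agent in $Z$ would have at most $w-1$ neighbors, and would get at least $w$ by jumping there. So $J$ is fully occupied.

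Suppose that some agent is on the chain. Since $|J\cup Z|=n$, some node of $Z$ is then empty, and it offers $w$ neighbors. The chain agent with the largest index has at most $w-1$ neighbors and would jump. Thus the equilibrium is $J\cup Z$, and its social welfare is at most $nf(w)+w$.

If instead the whole chain is occupied, then $r-2(w-1)=n-4w+1$ agents have $2w-2$ neighbors each. Hence $\opt\geq(n-4w+1)f(2w-2)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Fix $q\geq8$. By (F1), an induced subgraph of a member of $\calF$ with at most $28qn$ edges has treewidth $O_{\calF}(\sqrt{qn})$. For large $n$ this is at most $n/q^6-1$, so Theorem~\ref{thm:upper} applies. In case (b), its additional assumption holds by (F2). Since $q$ is arbitrary, both upper bounds follow. The lower bounds follow from Lemma~\ref{lem:lower}, as $f(6)/f(4)=15/14$ and $f(4)/f(3)=16/15$.
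\end{proof}

\section{Multi-type Games}\label{sec:multi}
\citet{kkv2021} proved that, in a balanced game with at least two agents per type, every equilibrium has social welfare at least $\opt/(2k)$. We show that the best equilibrium can also lose a factor linear in $k$. The topology is chordal, so it belongs to a class for which the asymptotic price of stability with one type is only $15/14$.

\begin{theorem}\label{thm:multi}
For every $k\geq4$, the price of stability of balanced modified $k$-Schelling games with at least two agents per type is at least $k/3$, even on chordal topologies with one empty node. Consequently, it is $\Theta(k)$.
\end{theorem}

\begin{proof}
Let $a\geq k$ be an integer, and set
\[
h=ka,\qquad L=(k-2)a-2,\qquad m=a(L+1).
\]
Note that $L>a\geq k$. The topology is a clique of $h$ \emph{hubs}. Each hub has $L$ pendant leaves, and one hub has an extra leaf. This graph is chordal and has $km+1$ nodes. There are $m$ agents of each type, so exactly one node is empty. Giving each type $a$ hubs, together with $L$ leaves of each of them, shows that
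\begin{equation}\label{eq:opt}
\opt\geq hL/2=(km-h)/2.
\end{equation}

We first exhibit an equilibrium. Leave the extra leaf empty, let one type occupy all hubs and $m-h$ leaves, and place the other agents arbitrarily. Agents of the first type have utility $1/2$ at the leaves and at least $(h-1)/(h+L)\geq1/2$ at the hubs, and they would get at most $1/2$ by jumping. Every other agent would get $0$ by jumping.

Now consider any equilibrium. The empty node is not a hub. Otherwise, since $L>k$, two of its leaves would hold isolated agents of the same type, and either of them would gain by jumping to it. So the empty node is a leaf. Let $u$ be its hub, and call the type of the agent at $u$ red. Every other red agent can get $1/2$ by jumping, and must therefore have utility at least $1/2$.

Let $x$ be the number of red hubs other than $u$. If $x=0$, then all red agents are at $u$ or at its occupied leaves, which is impossible since $m>L+1$. So $x\geq1$. Consider a red hub other than $u$. Suppose that it has $L'\in\{L,L+1\}$ leaves, $y$ of them red. Its agent has utility $(x+y)/(h+L')$, and hence
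\begin{equation}\label{eq:hub}
x+y\geq\frac{h+L'}2\geq\frac{h+L}2=L+a+1.
\end{equation}
Since $y\leq L'$, the first inequality gives $x\geq(h-L')/2\geq a+1/2$, that is, $x\geq a+1$. By \eqref{eq:hub}, each of these $x$ hubs has at least $L+a+1-x$ red leaves. There are only $m$ red agents, so
\[
x\,(L+a+1-x)\leq m.
\]
The left-hand side is concave in $x$. At both $x=a+1$ and $x=L$ it equals $(a+1)L$, which exceeds $m=a(L+1)$ because $L>a$. Therefore $x\geq L+1$, and at most $h-(L+2)=2a$ hubs are not red.

An agent at a leaf has utility $1/2$ if her hub has her type, and $0$ otherwise. At most $m$ leaves are red, and at most $2a(L+1)=2m$ leaves belong to hubs that are not red. The agents at the hubs contribute at most $h$ in total. So every equilibrium has social welfare at most $3m/2+h$. By \eqref{eq:opt}, the price of stability is at least
\[
\frac{km-h}{3m+2h}.
\]
Since $h/m=k/(L+1)$, this tends to $k/3$ as $a\to\infty$.
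\end{proof}

\section{Conclusion and Possible Extensions}\label{sec:future}
We determined the asymptotic price of stability of one-type games for the classes in Table~\ref{tab:results}, and its order of growth for balanced games with many types.

We have not settled whether $15/14$ is the correct value for one type on arbitrary graphs, or for small numbers of agents. By Theorem~\ref{thm:upper}, an asymptotically better construction needs a sparse induced subgraph of linear treewidth inside its optimal assignment. For planar graphs and for graphs of treewidth $2$, Theorem~\ref{thm:classes} gives an upper bound of $16/15+o(1)$, but the topologies of Lemma~\ref{lem:lower} belong to neither class, and the exact values remain open.

For balanced games, it would be interesting to locate the price of stability between $k/3$ and $2k$. Our construction needs at least four types, so it does not improve the lower bound of $4/3$ for two types. It also relies on a large clique, which leaves open whether the price of stability grows with $k$ on trees or planar graphs.

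\end{document}
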